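# Distribution-Free Junta Testing with Few or No Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The known distribution-free junta testers whose query complexity is independent of the dimension $n$ toss $\Omega(n)$ coins, in addition to receiving random samples. We determine how many of these coins are needed. We give a tester for $k$-juntas with query complexity $O(k\log k+k/\epsilon)$ that tosses $\log n+O(\log\log n+\log k)$ coins. We also show that every tester with dimension-free query complexity tosses at least $\log n-O(\log\log n)$ coins. For testers that toss no coins at all, the query complexity at small constant $\epsilon$ and $k\le n^{1/3}$ is
$$\Theta\Big(k\log k+\frac{\log n}{\log\log n}\Big),$$
whereas binary search gives $O(k\log n)$. The upper bounds replace the usual literal test with a probabilistically checkable proof that the tested function itself supplies. The lower bounds follow from a counting argument.

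## 1 Introduction

A function $f:\{0,1\}^n\to\{0,1\}$ is a $k$-junta if at most $k$ of its variables affect its value. Under the uniform distribution, [FKR+04] showed that this property can be tested with a number of queries independent of $n$. The bound was lowered to $O(k\log k+k/\epsilon)$ by [Bla09], and [Sağ18] proved that $\Omega(k\log k)$ queries are necessary.

In the distribution-free model of [GGR98], distance is measured under an unknown distribution $\mathcal D$, from which the tester may draw samples. Dimension-free testing is still possible there. The method of [HK07] gives a bound exponential in $k$, and [LCS+19] obtained $\tilde O(k^2)/\epsilon$ with one-sided error. [Bsh19] reached $\tilde O(k/\epsilon)$ with two-sided error. [Zha19] proposed a one-sided $\tilde O(k/\epsilon)$ tester that saves queries by reusing random partitions of its blocks.

These testers have two sources of randomness. One is $\mathcal D$. The other is a supply of uniformly random strings and partitions, each costing $\Omega(n)$ coins. The reuse of partitions in [Zha19] suggests a question that does not seem to have been asked.

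> How much randomness of its own does a distribution-free junta tester need, and what can it do with none?

Randomness in property testing was studied by [GS10], and for algebraic tests by [BSVW03], in models without samples. There a junta tester with few queries needs nearly $n$ coins just to reach most of the cube. That argument fails in our model, because the samples already reach every region that matters. Neither the necessity of coins nor the sufficiency of $o(n)$ of them is evident.

Two kinds of coin-free testers were known. Binary search for relevant variables has query complexity $O(k\log n+k/\epsilon)$ (Section 3.2). Testers that use only labelled samples need $\Omega(\log\binom nk)$ of them [BHK25].

### 1.1 Our Main Results

Logarithms are to base 2. The *query complexity* of a tester is its number of samples plus its number of queries to $f$. Our first theorem, with $a=0$, matches the query complexity of [Bla09] using logarithmically many coins.

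**Theorem 1.** For all $n,k,\epsilon$ and every integer $0\le a\le\log n$, there is a distribution-free $k$-junta tester that draws $O(k/\epsilon)$ samples, makes $ka+O(k\log k+k/\epsilon)$ queries, and tosses
$$\log n-a+O(\log\log n+\log k)$$
coins.

The second theorem says that a total of $\log n$ must be paid in coins, queries or samples.

**Theorem 2.** There is an absolute constant $c$ such that the following holds for $k\le n^{1/3}$ and $\epsilon\le1/5$. If a distribution-free $k$-junta tester uses $r$ coins, $q$ queries and $m$ samples, then
$$r+q+c\,\epsilon m\log\frac{k\log n}{\epsilon}\ \ge\ \log\frac nk-\log\log n-c .$$

Hence, for fixed $k$ and $\epsilon\le1/5$, dimension-free testing takes $\log n\pm O(\log\log n)$ coins. For $k=1$ and a bounded number of samples, coins and queries can be exchanged one for one, up to the same error term. We next determine the query complexity below the threshold.

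**Theorem 3.** There is a distribution-free $k$-junta tester with no coins and query complexity
$$O\Big(k\log k+\frac k\epsilon+\frac{\log n}{\epsilon\log\log n}\Big).$$
Moreover, the following hold for all large $n$.

(a) Fix $\epsilon\le1/5$. For $k\le n^{1/3}$ and $0\le r\le\log n-\sqrt{\log n}$, the optimal query complexity with $r$ coins is
$$\Theta\Big(k\log k+\frac{\log n-r}{\log\log n}\Big).$$

(b) Fix $k$. For $1/\log n\le\epsilon\le1/5$, the optimal query complexity with no coins is
$$\Theta\Big(\frac{\log n}{1+\epsilon\log\log n}\Big).$$

These theorems allow two-sided error. One-sided error is possible with a worse dependence on $k$.

**Theorem 4.** There is a one-sided distribution-free $k$-junta tester with query complexity $O(k^2/\epsilon)$ that tosses $O(k\log n)$ coins. Theorem 3(b) also holds for one-sided testers.

Table 1: Distribution-free junta testers. Coins are counted for the algorithms as written.

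| Algorithm | Query complexity | Coins | Error |
|---|---|---|---|
| [LCS+19] | $\tilde O(k^2)/\epsilon$ | $\Omega(n)$ | one-sided |
| [Bsh19] | $\tilde O(k/\epsilon)$ | $\Omega(n)$ | two-sided |
| [Zha19] | $\tilde O(k/\epsilon)$ | $\Omega(n)$ | one-sided |
| Theorem 1 | $O(k\log k+k/\epsilon)$ | $\log n+O(\log\log n+\log k)$ | two-sided |
| Theorem 4 | $O(k^2/\epsilon)$ | $O(k\log n)$ | one-sided |
| Binary search | $O(k\log n+k/\epsilon)$ | $0$ | one-sided |
| Theorem 3 | $O\big(k\log k+\frac k\epsilon+\frac{\log n}{\epsilon\log\log n}\big)$ | $0$ | two-sided |

The appendix extends the $\log n$ threshold to subclasses of juntas, such as small decision trees.

### 1.2 Technical Overview

A dimension-free tester cannot afford to identify a relevant variable. It finds a block $B$ on which $f$ appears to be a literal of an unknown variable $j$, and it must then read $x_j$ reliably for samples $x$. Earlier testers do this by testing and self-correcting the literal at uniformly random points of $\{0,1\}^B$.

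We use the fact that a literal is the long code of its index [BGS98]. One query returns $\varphi(j)$, for any function $\varphi:B\to\{0,1\}$ of our choice. We can therefore ask for bits of a short error-correcting encoding of $j$, and these bits commit $f$ to one index. We can also ask for bits of a proof that the committed index satisfies $x_j=1$. This statement has a circuit of size $O(n\log n)$. A quasilinear PCP of proximity verifies it with $O(1)$ queries and $\log n+O(\log\log n)$ coins. One seed serves all blocks and all samples, because only one false claim has to be caught.

To remove the coins, we look at the order in which the samples arrive. If there are $t$ distinct samples, their order supplies about $t\log t$ random bits. If there are few distinct samples, they cover almost all of $\mathcal D$, and no coins are needed.

For the lower bound, we support $\mathcal D$ on $O(k\log n)$ points, so that each sample carries little entropy. We then record only which of the tester's possible queries coincide and which runs accept. This record must determine which labellings of the support come from a junta, and that takes about $n/k$ bits. So the tester must have nearly $n/k$ possible runs.

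## 2 Preliminaries

Throughout, $n\ge16$, $1\le k\le n$ and $0<\epsilon<1$. A *block* is a nonempty subset of $[n]$. We write $x_B$ for the restriction of $x$ to $B$, and $x_X0$ for the string that equals $x$ on $X$ and is zero elsewhere.

A *distinguishing pair* for $B$ consists of strings $y,y'$ that agree outside $B$ and satisfy $f(y)\ne f(y')$. A block with such a pair contains a relevant variable. Suppose two strings have different $f$-values and differ only within $b$ disjoint blocks. Then binary search over their hybrids finds a distinguishing pair for one of the blocks with $\lceil\log b\rceil$ queries.

**Definition 1 (index oracle).** An *index oracle* on a block $C$ is any function $G:\{0,1\}^C\to\{0,1\}$. It is *honest for* $j\in C$ if $G(u)=u_j$ for all $u$.

A block $B$ with a distinguishing pair $y,y'$ has the index oracle
$$G(u)=f(u\,y_{\bar B})\oplus f(0_B\,y_{\bar B}).\tag{1}$$
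After one initial query, each evaluation of $G$ costs one query. If $B$ contains exactly one relevant variable $j$ of $f$, then $G$ is honest for $j$.

We need two standard constructions and one cited theorem.

**Lemma 1.** For every $N\ge2$ there are $N$ binary strings of length $M=\lceil200\ln N\rceil$ whose relative weights and pairwise relative distances all lie in $[2/5,3/5]$.

*Proof.* Choose the strings at random. There are at most $N^2$ conditions. By Hoeffding's inequality, each fails with probability at most $2e^{-M/50}\le2N^{-4}$. ∎

**Lemma 2.** With $O(\log\log n+\log k)$ coins, one can partition $[n]$ into $O(k^2)$ parts so that any fixed set of at most $k$ variables falls into distinct parts with probability at least $19/20$.

*Proof.* Let $\ell=\lceil\log n\rceil$. Let $e$ and $e'$ be the least integers with $2^e\ge20k^2\ell$ and $2^{e'}\ge20k^2$. Let $P_j$ be the polynomial over $\mathbb F_{2^e}$ whose coefficients are the binary digits of $j-1$. Choose $\alpha,\gamma\in\mathbb F_{2^e}$ uniformly, and label $j$ by the first $e'$ bits of $\gamma P_j(\alpha)$. Two variables receive the same label with probability at most $\ell2^{-e}+2^{-e'}\le1/(10k^2)$. A union bound finishes the proof. ∎

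PCPs of proximity, also called assignment testers, were introduced in [BGH+06, DR06]. We use those of quasilinear size.

**Lemma 3 ([Din07], building on [BS08]; see also [Mie09]).** There is a constant $c_0$ such that every Boolean circuit $\Phi$ with at most $S$ gates, where $S\ge4$ and inputs count as gates, has a verifier with the following properties. The verifier is given $\Phi$, tosses at most $\log S+c_0\log\log S$ coins, and reads at most $c_0$ bits of a pair $(w,\pi)$.

1. If $\Phi(w)=1$, there is a proof $\pi$ with which it always accepts.
2. If $w$ has relative distance at least $1/5$ from every satisfying assignment, then for every $\pi$ it rejects with probability at least $9/10$.

The cited construction has some constant rejection probability. A walk of constant length on an expander [AKS87] raises it to $9/10$ with $O(1)$ more coins.

## 3 A tester with few coins

### 3.1 Problem Statement

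A tester is given $n,k,\epsilon$. It may query $f$, draw independent samples from $\mathcal D$, and toss fair coins. Learning the value of $f$ at a sample costs a query. All three resources are counted in the worst case, and computation is free.

We call $f$ *$\epsilon$-far* if $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\epsilon$ for every $k$-junta $g$. For every $\mathcal D$, the tester must accept $k$-juntas and reject $\epsilon$-far functions, each with probability at least $2/3$. It is *one-sided* if it always accepts $k$-juntas. For a tester without coins, the probability is over the samples alone.

### 3.2 Overview of previous approaches

The warm-up tester of [LCS+19] needs no coins if the unused variables are set to zero, as in [Bsh19]. It keeps a set $I$ of relevant variables and compares $f(x)$ with $f(x_I0)$ on each sample. A disagreement yields a new relevant variable by binary search, and the tester rejects once $|I|>k$. If $f$ is $\epsilon$-far and $|I|\le k$, each sample gives a disagreement with probability at least $\epsilon$. This is the one-sided *binary search tester*, of query complexity $O(k\log n+k/\epsilon)$.

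The dimension-free testers stop the search at a block. The subroutines IsLiteral and FindLiteral of [Zha19], and their counterparts in [LCS+19, Bsh19], then use uniformly random points to work with the variable hidden inside it. These are the subroutines we replace.

### 3.3 The Algorithm

The search for blocks, and the final comparison with a string that is constant on each block, follow [Bsh19, Bsh20]. A *batch* consists of $\lceil3/\epsilon\rceil$ fresh samples. Let $T_0$ be the power of two in $[10k,20k)$.

**Algorithm 1: Junta testing with few coins**

1. Partition $[n]$ as in Lemma 2, and choose $T\in[T_0]$ uniformly. Start with an empty list of blocks. Write $X$ for the union of the listed blocks.
2. Repeat $T-1$ times:
   - Draw a batch. Call it *productive* if it contains an $x$ with $f(x)\ne f(x_X0)$.
   - If it is productive, apply binary search to the first such $x$ and $x_X0$, over the parts outside $X$. Add the resulting part and its distinguishing pair to the list.
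   - If the list has more than $k$ blocks, reject.
3. Let $B_1,\dots,B_v$ be the list, with oracles $G_1,\dots,G_v$ given by (1). For each $i$:
   - Set $C_i=B_i$.
   - Repeat $a$ times, stopping if $|C_i|=1$: split $C_i$ as evenly as possible into $C'$ and $C''$. Keep $C'$ if $G_i(\mathbf 1_{C'})=1$, and otherwise keep $C''$.
   - From now on, regard $G_i$ as an oracle on $C_i$ by padding its input with zeros.
4. Run Verify (Algorithm 3). Accept if it passes, and reject otherwise.

## 4 Subroutines for reading hidden variables

### 4.1 Subroutine for reading one bit

By Lemma 1, fix a code $E:[n]\to\{0,1\}^M$ with $M=O(\log n)$ and relative distance at least $2/5$. For an index oracle $G$ on $C$, define $w_G\in\{0,1\}^M$ by
$$(w_G)_t=G\big((E(j)_t)_{j\in C}\big).$$
The *owner* of $G$ is the $j\in C$ for which $E(j)$ is nearest to $w_G$, with ties broken in a fixed way. Every oracle has an owner, even one that is far from every literal. The algorithm never computes it.

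The next subroutine adapts the relaxed local decoder of [BGH+06], which attaches to a codeword one proof of proximity for each bit to be decoded.

**Algorithm 2: CheckBit$(G,x,\sigma)$**

1. Let $\beta=G(x_C)$ and $Y=\{j\in C:x_j=\beta\}$. If $Y$ is empty, fail.
2. Let $\Phi$ be the circuit that accepts exactly the strings $E(j)$, $j\in Y$, by comparing its input with each of them.
3. For $j\in Y$, fix a proof $\pi_j$ for $E(j)$ as in Lemma 3(1). For $j\in C\setminus Y$, let $\pi_j$ be the zero string. Let $z^j$ be the concatenation $(E(j),\pi_j)$.
4. Run the verifier for $\Phi$ with coins $\sigma$. When it reads position $t$, answer $G\big((z^j_t)_{j\in C}\big)$.
5. Return $\beta$ if the verifier accepts. Otherwise fail.

**Lemma 4.** CheckBit evaluates $G$ at $O(1)$ points and uses $\log|C|+O(\log\log n)$ bits of $\sigma$. Moreover:

1. If $G$ is honest for $j$, it returns $x_j$ for every $\sigma$.
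2. If $G$ has owner $j$ and $G(x_C)\ne x_j$, it fails with probability at least $9/10$ over $\sigma$.

*Proof.* The circuit $\Phi$ has size $O(|C|\log n)$, so Lemma 3 gives the resource bounds.

If $G$ is honest for $j$, then $\beta=x_j$ and $j\in Y$. The verifier reads $(E(j),\pi_j)$, so it accepts.

For the second claim we may assume that $Y$ is nonempty. The verifier reads a pair $(w_G,\pi^*)$, where $\pi^*$ depends on $G$ and $x$ but not on $\sigma$. The owner $j$ is not in $Y$. For each $j'\in Y$, the relative Hamming distance $d$ satisfies
$$\tfrac25\le d(E(j),E(j'))\le d(E(j),w_G)+d(w_G,E(j'))\le2\,d(w_G,E(j')).$$
Thus $w_G$ is at distance at least $1/5$ from every satisfying assignment, and Lemma 3(2) applies. ∎

### 4.2 Subroutine for comparing $f$ with a junta

This subroutine receives disjoint blocks $B_1,\dots,B_v$ with $v\le k$, and index oracles $G_i$ on blocks $C_i\subseteq B_i$. For $\beta\in\{0,1\}^v$, let $\operatorname{fill}(\beta)$ be the string that equals $\beta_i$ throughout $B_i$ and is zero outside the blocks.

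**Algorithm 3: Verify**

1. Draw a batch and one uniform seed $\sigma$, long enough for every call below.
2. For each $x$ in the batch:
   - Compute $\beta_i=\text{CheckBit}(G_i,x,\sigma)$ for $i=1,\dots,v$. If a call fails, fail.
   - If $f(x)\ne f(\operatorname{fill}(\beta))$, fail.
3. Pass.

**Lemma 5.** If $f$ is $\epsilon$-far, then for any fixed blocks and oracles, Verify fails with probability at least $0.85$.

*Proof.* Let $j_i$ be the owner of $G_i$. The function
$$F(x)=f\big(\operatorname{fill}(x_{j_1},\dots,x_{j_v})\big)$$
is a $k$-junta, and it is determined before the batch is drawn. With probability at least $1-e^{-3}$, the batch contains an $x$ with $f(x)\ne F(x)$. Fix such a batch and such an $x$.

If $G_i(x_{C_i})=x_{j_i}$ for every $i$, then either a call fails or the comparison at $x$ does. Otherwise fix an $i$ for which the equality is false. Neither $x$ nor $i$ depends on $\sigma$. By Lemma 4(2), that call fails for at least $9/10$ of the seeds. Finally, $0.9(1-e^{-3})>0.85$. ∎

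## 5 Analysis of the Algorithm

### 5.1 Correctness Analysis

**Lemma 6.** Algorithm 1 errs with probability at most $0.15$, both on $k$-juntas and on $\epsilon$-far functions.

*Proof.* For an $\epsilon$-far function, condition on Steps 1–3 and apply Lemma 5.

Let $f$ be a $k$-junta. The listed blocks are disjoint and each contains a relevant variable, so Step 2 never rejects. Imagine running Step 2 for $T_0$ batches, with the $T$-th batch being the one given to Verify. At most $k$ of these batches are productive, and this imagined run is independent of $T$. So the batch given to Verify is productive with probability at most $1/10$.

With probability at least $19/20$, the relevant variables lie in distinct parts. Then each $G_i$ is honest for the unique relevant variable $j_i\in B_i$, and Step 3 keeps $j_i$ in $C_i$. By Lemma 4(1), every call returns $x_{j_i}$. Hence $\operatorname{fill}(\beta)$ agrees with $x_X0$ on every relevant variable, and Verify passes unless its batch is productive. ∎

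### 5.2 Query and Coin Complexity

*Proof of Theorem 1.* Correctness is Lemma 6. There are $O(k)$ batches, and so $O(k/\epsilon)$ samples. Step 2 makes two queries per sample and runs at most $k+1$ binary searches, each over $O(k^2)$ parts. Step 3 makes at most $k(a+1)$ queries. Step 4 makes $O(k/\epsilon)$ queries by Lemma 4.

Step 1 tosses $O(\log\log n+\log k)$ coins. The only other coins form the seed $\sigma$. Since $|C_i|\le\lceil n/2^a\rceil$, its length is at most $\log n-a+O(\log\log n)$. ∎

### 5.3 Replacing Coins by Samples

Examples were used as a source of coins for PAC learners in [HKLW91]. We extract bits by the method of [Eli72]. What matters here is that an unbounded number of bits is obtained per sample.

**Lemma 7.** Let $\Delta\ge2$. Suppose a class of Boolean functions has a distribution-free tester that uses $r+\Delta$ coins and errs with probability at most $1/5$. Then it has a tester that uses $r$ coins and whose query complexity is larger by $O(\Delta/(\epsilon\log\Delta))$. One-sided error is preserved.

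*Proof.* Let $t\ge20$ be least with $t!\ge20\cdot2^\Delta$, so that $t=O(\Delta/\log\Delta)$. Draw $\lceil2t/\epsilon\rceil$ samples.

- If fewer than $t$ distinct points appear, query them all. Accept if and only if some member of the class agrees with $f$ on them.
- Otherwise, list the distinct orderings of the multiset of samples lexicographically, and take the rank of the observed ordering modulo $2^\Delta$. Run the given tester on fresh samples, using these bits as its last $\Delta$ coins.

Condition on a multiset that leads to the second case. The observed ordering is uniform among at least $t!$ orderings. The extracted bits are therefore within total variation distance $2^\Delta/t!\le1/20$ of uniform, and the conditional error is at most $1/4$.

In the first case, members of the class are always accepted. A function that is $\epsilon$-far from the class can be accepted only if the unseen points have mass at least $\epsilon$ at the end, and hence throughout the sampling.

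Let $Z_i=1$ if the $i$-th sample is new, or if the unseen mass just before it is below $\epsilon$. Let $Z_i=0$ otherwise. Given any history, $Z_i=1$ with probability at least $\epsilon$. A wrong acceptance in the first case implies $\sum_iZ_i<t$. By the Chernoff bound, this has probability at most $e^{-t/4}<1/100$.

The total error is below $1/3$. If the given tester always accepts members of the class, so does the new one. ∎

For $0\le r\le\log n-\sqrt{\log n}$, apply Lemma 7 to Algorithm 1 with $a=0$. We may take
$$\Delta=\log n-r+O(\log\log n+\log k),\qquad \Delta\ge\sqrt{\log n}.$$
This gives a tester with $r$ coins and query complexity
$$O\Big(k\log k+\frac k\epsilon+\frac{\log n-r}{\epsilon\log\log n}\Big).\tag{2}$$

### 5.4 One-Sided Error

As in [LCS+19, Zha19], we reject only after finding $k+1$ disjoint blocks with distinguishing pairs. It suffices to turn every failure of Verify into one more block.

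**Lemma 8.** There is a one-sided $k$-junta tester with error at most $1/5$, query complexity $O(k^2/\epsilon)$, and $O(k\log n)$ coins.

*Proof.* Maintain disjoint blocks $B_1,\dots,B_v$ with distinguishing pairs, starting from $v=0$. A *stage* runs Verify with $C_i=B_i$, the oracles (1), and a fresh batch and seed. We add two steps to it.

*Inspecting a call.* Immediately after each call of CheckBit$(G_i,x,\sigma)$, whether or not it fails, collect the strings at which it evaluated $G_i$. Add the restrictions to $B_i$ of the distinguishing pair. Put two coordinates of $B_i$ in the same *atom* if each of these $O(1)$ strings takes the same value at both. There are $O(1)$ atoms.

Evaluate $G_i$ on all strings that are constant on each atom. This gives a nonconstant function of the atoms that vanishes at zero. If it depends on at least two atoms, we have distinguishing pairs for two of them. Replace $B_i$ by these two atoms and end the stage.

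Otherwise the function equals the value on a single atom $L(i,x)$, for which we have a distinguishing pair. The call then received exactly the answers of an oracle that is honest for any $j\in L(i,x)$. By Lemma 4(1), it did not fail, and $x$ equals $\beta_i$ on $L(i,x)$.

*Inspecting a comparison.* Suppose the stage reaches an $x$ with $f(x)\ne f(\operatorname{fill}(\beta))$. These two strings differ only within the disjoint sets
$$N_0=[n]\setminus\bigcup_iB_i,\qquad N_i=\{j\in B_i:x_j\ne\beta_i\}\quad(1\le i\le v).$$
Binary search gives a distinguishing pair for some $N_i$. If $i=0$, add $N_0$ to the list. Otherwise replace $B_i$ by the disjoint blocks $N_i$ and $L(i,x)$. End the stage.

Run $6(k+1)$ stages. Reject as soon as $v=k+1$, and accept if this never happens. A $k$-junta is never rejected.

Whenever Verify would fail, the stage increases $v$ by one. If $f$ is $\epsilon$-far, Lemma 5 shows that the expected number of stages needed to reach $v=k+1$ is at most $(k+1)/0.85$. By Markov's inequality, the error is at most $1/5$. Each stage has query complexity $O(k/\epsilon)$ and tosses $O(\log n)$ coins. ∎

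## 6 The Lower Bound

### 6.1 The hard distributions

Let $k\le n^{1/3}$ and $\epsilon\le1/5$. By enlarging the constant in Theorem 2, we may assume that $n$ is large. Put $N=\lfloor n/k\rfloor$. Name $kN$ of the variables by pairs $(i,j)\in[k]\times[N]$, and call $\{i\}\times[N]$ the $i$-th *group*. By Lemma 1, fix a set $K\subseteq\{0,1\}^M$ of $2N$ strings, with $M=O(\log n)$.

Let $A=\{a^1,\dots,a^N\}\subset K$, listed in lexicographic order. For $(i,s)\in[k]\times[M]$, let $x_A^{(i,s)}$ be the point that has value $a^j_s$ at the variable $(i,j)$, for each $j$, and is zero outside group $i$. Let $x_A^0$ be the zero string.

Let $\nu$ be the distribution on indices that gives $0$ with probability $1-5\epsilon$, and otherwise a uniform pair $(i,s)$. Let $\mathcal D_A$ be the law of $x_A^\iota$ for $\iota\sim\nu$. Note that $\nu$ does not depend on $A$.

**Lemma 9.** Let $b\in K\setminus A$. If $f(x_A^{(i,s)})=b_s$ for all $i$ and $s$, then $f$ is $\epsilon$-far under $\mathcal D_A$.

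*Proof.* Let $g$ be a $k$-junta. At least $k/2$ groups contain at most one relevant variable of $g$. For such a group $i$, the string $\big(g(x_A^{(i,s)})\big)_{s\in[M]}$ is constant, a member of $A$, or the complement of a member of $A$. In each case its relative distance from $b$ is at least $2/5$. So $f$ and $g$ disagree with probability at least $5\epsilon\cdot\frac12\cdot\frac25=\epsilon$. ∎

### 6.2 Counting the runs of a tester

*Proof of Theorem 2.* We may assume that the tester first tosses $r$ coins, then draws $m$ samples, and then makes exactly $q$ queries.

Let $\mathcal W$ be the set of sequences of $m$ indices with at most $50\epsilon m$ nonzero entries. By Markov's inequality, $\nu^m(\mathcal W)\ge9/10$. Also,
$$|\mathcal W|\le\sum_{t\le50\epsilon m}\binom mt(kM)^t\le\Big(\frac{kM}{\epsilon}\Big)^{50\epsilon m}(1+\epsilon)^m ,$$
and therefore
$$\log|\mathcal W|=O\Big(\epsilon m\log\frac{k\log n}{\epsilon}\Big).\tag{3}$$

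Fix $A$. For each coin string $\rho$ and each $\omega\in\mathcal W$, the tester with samples $x_A^{\omega_1},\dots,x_A^{\omega_m}$ is a complete decision tree of depth $q$. Name each node by $\rho$, $\omega$ and the answers that lead to it. Together these trees have
$$U=2^{r+q}|\mathcal W|$$
leaves and fewer than $U$ internal nodes.

A *slot* is either an internal node or one of the $kM+1$ indices. The set of slots does not depend on $A$, and its size is at most $V=U+kM+1$. Each slot $u$ determines a point $z_A(u)\in\{0,1\}^n$. For a node, this is the point queried there. For an index, it is $x_A^u$.

The *skeleton* of $A$ consists of

- the equivalence relation on slots given by $z_A(u)=z_A(u')$, and
- the verdict at each leaf.

There are at most $V^V2^V$ skeletons. We claim that distinct $N$-element subsets of $K$ have distinct skeletons.

Suppose that $A\ne A'$ have the same skeleton. Choose $a^j\in A\setminus A'$, and consider the $k$-junta
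$$f(x)=\bigvee_{i\in[k]}x_{(i,j)}.$$
Define $f'$ by $f'(z_{A'}(u))=f(z_A(u))$ for every slot $u$, and let $f'$ be zero at all other points. This is well defined because the two equivalence relations agree.

For every $\rho$ and every $\omega\in\mathcal W$, the runs on $(f,\mathcal D_A)$ and $(f',\mathcal D_{A'})$ receive the same answers, by induction along the path. They reach the same leaf and give the same verdict. Thus $(f',\mathcal D_{A'})$ is accepted with probability at least $2/3-1/10>1/3$.

On the other hand,
$$f'(x_{A'}^{(i,s)})=f(x_A^{(i,s)})=a^j_s$$
for all $i$ and $s$, and $a^j\notin A'$. By Lemma 9, $f'$ is $\epsilon$-far under $\mathcal D_{A'}$. This contradiction proves the claim.

It follows that $(2V)^V\ge\binom{2N}{N}\ge2^N$, and hence $V\ge N/\log(2N)$. Since $k\le n^{1/3}$ and $n$ is large, $kM+1$ is at most half of $N/\log(2N)$. Therefore
$$2^{r+q}|\mathcal W|\ge\frac{N}{2\log(2N)}.$$
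Taking logarithms and using (3) proves the theorem. ∎

### 6.3 The tight bounds

*Proof of Theorem 3.* The first assertion and the upper bound in (a) are given by (2).

For the lower bound in (a), let $Q$ be the query complexity. Taking $\mathcal D$ to be uniform, [Sağ18] gives $Q=\Omega(k\log k)$ for $k\le n^{1/3}$, with any number of coins. This suffices when $k>\log n$. When $k\le\log n$, Theorem 2 gives
$$O(Q\log\log n)\ge\log n-r-O(\log\log n).$$
For large $n$, the right side is at least $(\log n-r)/2$.

For (b), apply Theorem 2 with $r=0$. Since $k$ is fixed and $\epsilon\log(1/\epsilon)\le1$, it gives
$$Q\cdot(1+\epsilon\log\log n)=\Omega(\log n).$$
For the upper bound, there are two testers without coins. The binary search tester has query complexity $O(\log n)$, because $\epsilon\ge1/\log n$. Lemmas 7 and 8 give a tester with query complexity $O(\log n/(\epsilon\log\log n))$. The better of the two matches the lower bound. ∎

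*Proof of Theorem 4.* The first assertion is Lemma 8. Both testers used for Theorem 3(b) are one-sided. ∎

## 7 Conclusions

Samples from $\mathcal D$ cannot replace the coins of a dimension-free junta tester. For fixed $k$ and $\epsilon\le1/5$, the number of coins needed is $(1+o(1))\log n$. Without coins, the query complexity grows as $\log n/\log\log n$, which is less than the number of bits in the name of a single variable.

Two gaps remain. For one-sided dimension-free testers, the number of coins lies between $\log n-O(\log\log n)$ and $O(k\log n)$, and we do not know whether the factor $k$ is needed. Also, our bounds without coins are tight when either $k$ or $\epsilon$ is fixed, but we have not determined their joint dependence.

## References

[AKS87] M. Ajtai, J. Komlós, and E. Szemerédi. Deterministic simulation in LOGSPACE. In *STOC*, 1987.

[BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 36(4), 2006.

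[BGS98] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 27(3), 1998.

[BHK25] L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.

[Bla09] E. Blais. Testing juntas nearly optimally. In *STOC*, 2009.

[BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

[Bsh19] N. H. Bshouty. Almost optimal distribution-free junta testing. In *CCC*, 2019. arXiv:1901.00717.

[Bsh20] N. H. Bshouty. Almost optimal testers for concise representations. In *RANDOM*, 2020. arXiv:1904.09958.

[BSVW03] E. Ben-Sasson, M. Sudan, S. Vadhan, and A. Wigderson. Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. In *STOC*, 2003.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

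[DR06] I. Dinur and O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 36(4), 2006.

[Eli72] P. Elias. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.*, 43(3), 1972.

[FKR+04] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 68(4), 2004.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45(4), 1998.

[GS10] O. Goldreich and O. Sheffet. On the randomness complexity of property testing. *Comput. Complexity*, 19(1), 2010.

[HK07] S. Halevy and E. Kushilevitz. Distribution-free property-testing. *SIAM J. Comput.*, 37(4), 2007.

[HKLW91] D. Haussler, M. Kearns, N. Littlestone, and M. K. Warmuth. Equivalence of models for polynomial learnability. *Inform. and Comput.*, 95(2), 1991.

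[LCS+19] Z. Liu, X. Chen, R. A. Servedio, Y. Sheng, and J. Xie. Distribution-free junta testing. *ACM Trans. Algorithms*, 15(1), 2019.

[Mie09] T. Mie. Short PCPPs verifiable in polylogarithmic time with O(1) queries. *Ann. Math. Artif. Intell.*, 56, 2009.

[Sağ18] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *FOCS*, 2018.

[Zha19] X. Zhang. Near-optimal algorithm for distribution-free junta testing. arXiv:1911.10833. We quote the version with this title; another version is titled *Near-linear regimes for one-sided distribution-free junta testing*. Our proofs use no theorem from either.

## Appendix: Subclasses of juntas

Dimension-free distribution-free testers for subclasses of juntas were given in [Bsh20]. These classes also need only logarithmically many coins.

**Corollary 1.** Let $\mathcal C$ be a nonempty class of $k$-juntas that is closed under permuting variables and under setting variables to zero. Let $H$ be the number of its members whose relevant variables lie in $[k]$. Then $\mathcal C$ has a distribution-free tester with query complexity $O(k\log k+k\log(2H)/\epsilon)$ that tosses $\log n+O(\log\log n+\log k)$ coins. If $\mathcal C$ contains the disjunctions of $k$ variables, then Theorem 2 holds for $\mathcal C$.

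*Proof.* Run Algorithm 1 with $a=0$ and batches of size $\lceil(3+\ln H)/\epsilon\rceil$. In Verify, replace the comparisons with $f(\operatorname{fill}(\beta))$ by one final check. There must be a function $\varphi:\{0,1\}^v\to\{0,1\}$ such that $\varphi(x_1,\dots,x_v)$ belongs to $\mathcal C$ and $\varphi(\beta)=f(x)$ for every sample $x$ and its returned vector $\beta$.

Suppose $f\in\mathcal C$. As in Lemma 6, with probability at least $0.85$ the relevant variables are separated and the last batch is not productive. Then $x\mapsto f(x_X0)$ belongs to $\mathcal C$, depends only on $j_1,\dots,j_v$, and supplies the required $\varphi$.

Suppose $f$ is $\epsilon$-far from $\mathcal C$, and let $j_1,\dots,j_v$ be the owners. They are distinct, so each of the at most $H$ candidates $\varphi(x_{j_1},\dots,x_{j_v})$ belongs to $\mathcal C$. With probability at least $1-e^{-3}$, each candidate disagrees with $f$ somewhere on the batch. The tester can then accept only if $G_i(x_{C_i})\ne x_{j_i}$ for some $i$ and some $x$ in the batch. By Lemma 4(2), it rejects with probability at least $9/10$ in that case.

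The resources are counted as in Theorem 1. Finally, the proof of Theorem 2 uses only two facts about the tester: it accepts disjunctions of $k$ variables, and it rejects functions that are $\epsilon$-far from all $k$-juntas. ∎

For fixed $k$ and $\epsilon\le1/5$, dimension-free testing therefore takes $\log n\pm O(\log\log n)$ coins for decision lists of length at most $k$. The same holds for decision trees and branching programs with at most $k$ internal nodes.
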